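# Higher correlation thresholds for fast stepwise regression and the number of queries they need

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stepwise regression can be run on a huge collection of variables if an index first retrieves all those which may beat a known candidate. Żogała-Siudem and Jaroszewicz showed that at step $k\ge2$ it is enough to issue $k$ range queries with correlation threshold $t/\sqrt{1+(k-1)t^2}$, where $t\in(0,1)$ is the partial correlation of the candidate. This paper raises the threshold to any $\eta<t$ by adding queries, and determines how many are needed when the number of observations is large. Our bounds agree up to a factor $O(\log(2+k\eta^2))$ for exact selection, and up to an absolute constant for randomized selection. For fixed $k$ and $t$ the number of queries grows only as $\log(1/(t-\eta))$. As a result, for fixed $k$, $t$ and Gaussian noise variables with $n$ observations, the ratio of expected retrievals to expected true improvements drops from exponential in $n$ to $O(\log n)$.

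**Keywords:** stepwise feature selection, range queries, spherical coverings

## 1 Introduction

An analyst who works with public statistical databases may have millions of potential predictors. Forward stepwise regression [6] tries every one of them at every step, although very few have any chance of being selected.

Żogała-Siudem and Jaroszewicz [12] showed how to avoid most of this work with a correlation based index. Suppose that $k-1$ variables are in the model and that a candidate with partial correlation $t\in(0,1)$ is known. They proved that any variable which is at least as good has absolute correlation at least

$$\eta_1=\frac{t}{\sqrt{1+(k-1)t^2}}$$

with the residual or with one of the orthogonalized model variables. Unfortunately, $\eta_1$ stays below $1/\sqrt k$ however good the candidate is. Even a small gap between $\eta_1$ and $t$ is costly, because its effect on the fraction of noise variables retrieved is exponential in the number of observations.

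This paper proposes queries which mix the residual with the model variables in geometrically spaced proportions. They reach every threshold $\eta<t$. For fixed $k$ and $t$ their number is of order $\log(1/(t-\eta))$ as $\eta\to t$, whereas a uniform net of directions would need order $(t-\eta)^{-(k-1)/2}$. We also prove lower bounds for arbitrary queries chosen from the model, the residual and $t$, when the number of observations is large. For all $k\ge2$ and $0<\eta<t<1$ they match our construction up to a factor $O(\log(2+k\eta^2))$. For randomized queries they match it up to an absolute constant.

The closest earlier result is the theorem of [12]. The approach was developed further in [13] and applied to the Lasso in [14]. We have not been able to consult the full text of those two papers, and we know of no published threshold above $\eta_1$. Data structures for approximate sparse regression [9] and approximate search with subspace queries [11] solve related problems, but do not return the exact stepwise choice.

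In the limiting case $t=1$ our question becomes that of covering a sphere by equal caps. There the order of the best threshold is classical [1, 4, 8], economical coverings were given by Böröczky and Wintsche [2], and Ivanov [10] recently settled the case of $2k$ caps. For $t<1$ the sphere is replaced by a flattened ellipsoid, which is the source of the logarithmic growth.

We use the following notation. Variables are vectors of $n$ observations, centered and scaled to unit length, so that their correlation is the inner product $\langle x,y\rangle$. The letters $c,C$ denote positive absolute constants which may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. Logarithms are natural and $a_+=\max(a,0)$.

## 2 Finding correlated variables. Spherical caps

A *range query* with center $q$ (a centered unit vector) and threshold $\eta$ returns all stored variables $x$ with $|\langle x,q\rangle|\ge\eta$. A multidimensional index answers it by searching the balls of radius $\sqrt{2-2\eta}$ around $q$ and $-q$. We count queries and the variables they return, and make no claim about the running time of a particular index.

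A *cap* with center $b$ and threshold $\tau$ is the set of unit vectors $\omega\in\mathbb R^d$ with $\langle\omega,b\rangle\ge\tau$, where $\|b\|=1$. Let $\sigma_d(\tau)$ be its uniform probability measure. We need two known facts. The first is the standard estimate (see [2, 3])

$$\sigma_d(\tau)\asymp\frac{(1-\tau^2)^{(d-1)/2}}{1+\tau\sqrt d}\qquad(d\ge1,\ 0\le\tau\le1), \tag{1}$$

where $0^0=1$. The second is that for $0<\gamma<1$ the unit sphere of $\mathbb R^d$ can be covered by at most

$$\frac{Cd\log(2+d\gamma^2)}{\sigma_d(\gamma)} \tag{2}$$

caps with threshold $\gamma$. For $\gamma\ge1/\sqrt d$ this is [2, Corollary 1.2] combined with (1), bounded $d$ being elementary. For smaller $\gamma$ the $2d$ signed basis vectors serve as centers.

## 3 Stepwise regression and safe rules

Let $k\ge2$ and $m=k-1$. Let $x_1,\dots,x_m$ be an orthonormal basis of the space $V$ spanned by the variables in the model, and let $\mathbf P$ be the projection onto $V$. Let $r$ be the residual, assumed nonzero and scaled to unit length, and let $W$ be the span of $V$ and $r$. Adding a variable $x$ multiplies the residual sum of squares by $1-\operatorname{pc}(x)^2$, where

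$$\operatorname{pc}(x)=\frac{|\langle x,r\rangle|}{\sqrt{1-\|\mathbf Px\|^2}}$$

is the absolute partial correlation (see [12, Lemma 1]). For $x\in V$ we put $\operatorname{pc}(x)=0$. Stepwise regression adds the variable with the largest value of $\operatorname{pc}$.

Fix a candidate $x_k$ and put $t=\operatorname{pc}(x_k)$. We assume throughout that $0<t<1$. A *competitor* is any centered unit vector $x$ with $\operatorname{pc}(x)\ge t$. In this notation the result we improve reads as follows.

**Theorem 1 ([12]).** *Every competitor $x$ satisfies*
$$\max\{|\langle x,x_1\rangle|,\dots,|\langle x,x_{k-1}\rangle|,|\langle x,r\rangle|\}\ge\eta_1.$$

A *rule* with threshold $\eta$ is a list of centers $q_1,\dots,q_N$, which may depend on $V$, $r$ and $t$. It is *safe* if every competitor satisfies $\max_i|\langle x,q_i\rangle|\ge\eta$. A safe rule retrieves the best variable in any database containing $x_k$.

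A *randomized rule* is a random list of $N$ centers for which each fixed competitor satisfies this inequality with probability at least $1/2$. Repeating it independently $\lceil\log_2(1/\delta)\rceil$ times retrieves the best variable with probability at least $1-\delta$, whatever the size of the database.

Let $N_{\rm safe}(k,t,\eta)$ and $N_{\rm rand}(k,t,\eta)$ be the least numbers of queries for which rules of these two kinds exist for every $n$. Theorem 1 says that $N_{\rm safe}(k,t,\eta_1)\le k$.

## 4 Fast stepwise selection based on layered queries

We begin with an explicit rule. It consists of the query $r$ and $\ell$ layers of $k-1$ queries each.

**Theorem 2.** *Let $\ell\ge1$ be an integer and $w>0$. For $1\le i\le k-1$ and $1\le j\le\ell$, let $q_{ij}$ be the unit vector in the direction of*

$$\sqrt{k-1}\,\cosh(w)\,x_i+\frac{\sinh((2j-\ell-1)w)}{t}\,r .$$

*Then every competitor $x$ satisfies*

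$$|\langle x,r\rangle|\ge t\tanh(\ell w)\quad\text{or}\quad\max_{i,j}|\langle x,q_{ij}\rangle|\ge\min\Big\{t,\frac1{\sqrt{k-1}\cosh w}\Big\}.$$

*In particular, let $w$ solve*

$$t\tanh(\ell w)=\frac1{\sqrt{k-1}\cosh w}, \tag{3}$$

*and let $\eta_\ell$ be the common value of the two sides. Then these $1+\ell(k-1)$ queries form a safe rule with threshold $\eta_\ell$, which for $\ell=1$ is the rule of Theorem 1. The thresholds $\eta_\ell$ increase strictly to $\min\{t,1/\sqrt{k-1}\}$, and*

$$1-\eta_\ell^2/t^2\le\big((k-1)t^2\big)^{\ell}.$$

When $(k-1)t^2<1$, the gap to $t$ therefore shrinks geometrically with the number of layers. To pass the value $1/\sqrt{k-1}$ we replace the basis of $V$ in each layer by a larger set of directions. This leads to the main result of the paper.

**Theorem 3.** *Let $k\ge2$ and $0<\eta<t<1$. Put*

$$\varepsilon=1-\frac{\eta^2}{t^2},\qquad h=\sqrt{\frac{1-\eta^2}{k\eta^2}},\qquad \Psi=\frac{1+\eta\sqrt k}{(1-\eta^2)^{(k-2)/2}}\cdot\frac{\operatorname{arsinh}(h/\sqrt\varepsilon)}{\operatorname{arsinh}h}.$$

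*Then:*

*(a) $ck\Psi\le N_{\rm safe}(k,t,\eta)\le Ck\Psi\log(2+k\eta^2)$.*

*(b) $c\Psi\le N_{\rm rand}(k,t,\eta)\le C\Psi$.*

*(c) $N_{\rm safe}(k,t,\eta)\ge k$, with equality if and only if $\eta\le\eta_1$.*

*For $\eta\ge t$ both numbers are infinite. The upper bounds hold for every $n$, with centers in $W$. The lower bound in (a) applies to any safe rule with $N$ queries as soon as $n\ge N+k+2$.*

Thus $t$ is the supremum of the attainable thresholds. By (c), Theorem 1 is the endpoint of the trade-off: a safe rule cannot raise its threshold without more queries. A randomized rule can, as the last part of the following corollary shows.

**Corollary 1.** *(i) If $\eta<t$ and $k\eta^2\le1/2$, then*
$$N_{\rm safe}(k,t,\eta)\asymp k\Big(1+\frac{\log(1/\varepsilon)}{\log(1/(k\eta^2))}\Big),$$
*and the explicit queries of Theorem 2 attain this order.*

*(ii) For $M\ge k$, the supremum of all $\eta$ with $N_{\rm safe}(k,t,\eta)\le M$ is $\asymp\min\{t,\sqrt{\log(2M/k)/k}\}$.*

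*(iii) If $kt^2\ge2\log k$, there are $k$ random queries with threshold $\sqrt{(\log k)/k}>\eta_1\sqrt{\log k}$ which miss any fixed competitor with probability at most $2^{1-c\sqrt{k/\log k}}$.*

Part (ii) is the counterpart of the classical estimate for the sphere [1, 4, 8]. All proofs are in the Appendix.

Figure 1 shows the resulting procedure. With an exact index it selects the same variables as ordinary stepwise regression, up to ties. The safe rule of Theorem 3 can be substituted in steps 4 and 5.

**Algorithm: Fast stepwise with layered queries**

1) Start with the variable having the largest absolute correlation with the target.
2) Compute $x_1,\dots,x_{k-1}$ and $r$. Stop if the residual is zero.
3) Find $x_k$ maximizing $|\langle x_k,r\rangle|$ and set $t\leftarrow\operatorname{pc}(x_k)$. If $t=0$, stop. If $t=1$, add $x_k$ and stop.
4) Choose $\ell$ and solve (3) for $w$.
5) Issue the queries $r$ and $q_{ij}$ with threshold $\eta_\ell$.
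6) Add the returned variable with the largest $\operatorname{pc}$.
7) Unless the stopping criterion is met, go to 2).

**Fig. 1.** Stepwise regression using Theorem 2.

Step 3 supplies information which the theorems do not assume: no stored variable is more correlated with $r$ than $x_k$. This may save queries. It does not help when $x_k$ is orthogonal to $V$, since our lower bounds use only competitors with $|\langle x,r\rangle|<t$.

## 5 Evaluation

We first look at a numerical example and then bound the number of variables retrieved unnecessarily. The evaluation is analytical, and no experiments on real data are reported.

### 5.1 An illustrative example

Take $k=5$ and $n=736$, as in the experiments of [12], and suppose $t=0.4$. With two layers the centers are $r$ and, approximately, $0.766\,x_i\pm0.643\,r$ for $i=1,\dots,4$. Table 1 gives the thresholds. By (1), its last column is the exponential factor by which a query is more likely to return a noise variable than a query with threshold $t$.

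**Table 1.** The rules of Theorem 2 for $k=5$, $t=0.4$, $n=736$.

| layers $\ell$ | queries | $\eta_\ell$ | $\big((1-\eta_\ell^2)/(1-t^2)\big)^{(n-2)/2}$ |
|---|---|---|---|
| 1 (Theorem 1) | 5 | 0.312 | $2.7\cdot10^{11}$ |
| 2 | 9 | 0.370 | $1.9\cdot10^{4}$ |
| 3 | 13 | 0.390 | 28 |
| 4 | 17 | 0.397 | 2.7 |

### 5.2 Performance on noise variables

Keep the model and $x_k$ fixed, and let $x$ be a vector of independent standard Gaussian observations, centered and normalized. The *overhead* of a rule is the expected number of its queries which return $x$, divided by the probability that $x$ is a competitor. Every safe rule has overhead at least one.

**Corollary 2.** *(i) Let $n\ge k+2$ and $nt^2\ge2$, and put*
$$B=k(1+kt^2)\log(2+kt^2)\log(2n/k).$$
*There is a safe rule with overhead at most $CB$ which uses at most $CB(1-t^2)^{-(k-1)/2}$ queries.*

*(ii) Fix $k$ and $t$ and let $n\to\infty$. The rule of Theorem 1 has overhead $e^{\Theta(n)}$. Every safe rule with overhead at most $e^{\sqrt n}$ uses $\Omega(\log n)$ queries, even if each query has its own threshold.*

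For fixed $k$ and $t$, the rule in (i) therefore has overhead $O(\log n)$, and its $O(\log n)$ queries are of the least possible order.

## 6 Conclusions

The threshold in index based stepwise regression can be brought arbitrarily close to the partial correlation of the known candidate. For fixed $k$ and $t$, the number of queries is logarithmic in the accuracy. For large $n$ we have determined this number up to an absolute constant for randomized rules, and for safe rules when $k\eta^2$ is bounded. For other safe rules a factor $\log(2+k\eta^2)$ remains open. It enters only through the covering bound (2).

## A Proof of Theorem 2

For a unit vector $\omega\in V$ and real $s$ define

$$z(\omega,s)=\frac{\omega}{\cosh s}+t\tanh(s)\,r .$$

These are Mercator coordinates on an ellipsoid in $W$. Equal steps in $s$ give a geometric spacing like that of logarithmic quantizers [7]. For a unit vector $b\in V$, real $s'$ and $g>0$, let $q(b,s',g)$ be the unit vector in the direction of $b/g+(\sinh s'/t)\,r$.

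**Lemma 1.** *Let $x$ be a competitor. If $\mathbf Px=0$, then $|\langle x,r\rangle|\ge t$. Otherwise put $\omega=\mathbf Px/\|\mathbf Px\|$. There is a real $s$ such that $|\langle x,r\rangle|\ge t\tanh|s|$ and, whenever $\langle\omega,b\rangle\ge g\cosh(s-s')$,*

$$\langle x,q(b,s',g)\rangle\ge\frac{\cosh s'}{\sqrt{g^{-2}+t^{-2}\sinh^2s'}}. \tag{4}$$

*Proof.* The inequality $\operatorname{pc}(x)\ge t$ gives $\lambda:=(\|\mathbf Px\|^2+\langle x,r\rangle^2/t^2)^{1/2}\ge1$. This settles the case $\mathbf Px=0$. Otherwise the projection of $x$ onto $W$ equals $\lambda z(\omega,s)$ for some $s$, which gives the bound on $|\langle x,r\rangle|$. Moreover,

$$\Big\langle x,\frac bg+\frac{\sinh s'}t\,r\Big\rangle\ge\lambda\,\frac{\cosh(s-s')+\sinh s\sinh s'}{\cosh s}=\lambda\cosh s'.$$

Normalizing gives (4). ∎

*Proof (of Theorem 2).* Put $g=1/(\sqrt m\cosh w)$ and $s_j=(2j-\ell-1)w$, so that $q_{ij}=q(x_i,s_j,g)$. We may assume $\mathbf Px\neq0$. After replacing $x$ by $-x$ if necessary, $\langle\omega,x_i\rangle\ge1/\sqrt m=g\cosh w$ for some $i$.

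If $|s|\ge\ell w$, the first alternative holds. Otherwise $|s-s_j|\le w$ for some $j$, so (4) applies. Its right-hand side is at least $\min\{g,t\}$, which is the second alternative.

In (3) the left side increases from $0$ and the right side decreases to $0$. So the solution is unique, and $\eta_\ell$ is the maximum over $w$ of the smaller side. This gives the monotonicity and the limit. Finally,

$$1-\eta_\ell^2/t^2=\cosh^{-2}(\ell w)\le\cosh^{-2\ell}w=(m\eta_\ell^2)^\ell\le(mt^2)^\ell .$$

For $\ell=1$ the first inequality is an equality, which gives $\eta_1=t/\sqrt{1+mt^2}$. In that case $q_{i1}=x_i$. ∎

## B Proof of Theorem 3

Write $\Psi=G(\eta)\Lambda$, where

$$G(\gamma)=\frac{1+\gamma\sqrt k}{(1-\gamma^2)^{(k-2)/2}},\quad H=\operatorname{arsinh}h,\quad S=\operatorname{arsinh}\frac h{\sqrt\varepsilon},\quad\Lambda=\frac SH .$$

By (1), $\sigma_m(\gamma)\asymp1/G(\gamma)$. By concavity of arsinh on $[0,\infty)$, $1\le\Lambda\le1/\sqrt\varepsilon$.

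We need three lemmas. The first constructs the layers. The second shows that one query is useful only over a short range of $s$. The third supplies the extra factor $k$ for safe rules.

**Lemma 2.** *Let $L=\operatorname{artanh}(\eta/t)$. There are points $0=s_0<\dots<s_{J-1}<L\le s_J$ such that the numbers*

$$g_j=\frac{\eta}{\sqrt{1+\varepsilon\sinh^2s_j}},\qquad\gamma_j=g_j\cosh(s_{j+1}-s_j)\qquad(0\le j<J)$$

*satisfy $\gamma_j<1$, $k\gamma_j^2\le1+k\eta^2$ and $\sum_jG(\gamma_j)\le C\Psi$.*

*Proof.* Given $s_j<L$, put

$$\phi_j=\sqrt{\frac{1-g_j^2}{1-\eta^2}}\ge1,\qquad w_j=\operatorname{arsinh}(h\phi_j),\qquad s_{j+1}=s_j+w_j .$$

The process ends because $w_j\ge H$. Since $g_j\le\eta$,

$$\gamma_j^2=g_j^2(1+h^2\phi_j^2)\le g_j^2+(1-g_j^2)/k .$$

This proves the first two claims. It also gives $1-\gamma_j^2\ge(1-1/k)(1-g_j^2)$, so $G(\gamma_j)\le CG(\eta)\phi_j^{-(k-2)}$. It remains to show that $\sum_j\phi_j^{-(k-2)}\le CS/H$.

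First we check that

$$\phi_jH/\sqrt2\le w_j\le S. \tag{5}$$

The upper bound follows from $\phi_j^2\le1/(1-\eta^2)\le1/\varepsilon$. If $\eta^2\le1/2$, the lower bound follows from $\phi_j\le\sqrt2$. Otherwise $h\phi_j\le1/(\eta\sqrt k)\le1$, so $w_j\ge h\phi_j/\sqrt2\ge H\phi_j/\sqrt2$.

Next, $\varepsilon\sinh^2s_j\le\varepsilon\sinh^2L=1-\varepsilon$, and so $\eta^2-g_j^2\ge\frac12\eta^2\varepsilon\sinh^2s_j$. Therefore $\phi_j^{-(k-1)}\le f(s_j)$, where

$$f(s)=(1+\alpha\sinh^2s)^{-(k-1)/2},\qquad\alpha=\frac{\varepsilon}{2kh^2}=\frac{\varepsilon\eta^2}{2(1-\eta^2)}\le\frac12 .$$

The function $1+\alpha\sinh^2s=1-\frac\alpha2+\frac\alpha2\cosh2s$ is a positive combination of exponentials, so $f$ is log-concave. Also $f$ decreases on $[0,\infty)$, $f(0)=1$, and $f(S)=(1+\frac1{2k})^{-(k-1)/2}\le(5/4)^{-1/2}$. Hence $f(s)\le(5/4)^{-s/(2S)}$ for $s\ge S$, and $\int_0^\infty f\le CS$.

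By (5), $f(s_j)\le f((s-S)_+)$ for $s\in[s_j,s_{j+1}]$. Consequently

$$\sum_j\phi_j^{-(k-2)}\le\frac{\sqrt2}H\sum_jw_jf(s_j)\le\frac{\sqrt2}H\Big(S+\int_0^\infty f\Big)\le\frac{CS}H .\qquad∎$$

For the lower bounds put

$$\Delta=\tfrac12\min\{1,h^2\},\qquad\theta=\sqrt{1-\Delta},\qquad T=\operatorname{arsinh}\sqrt{\Delta(1-\varepsilon)/\varepsilon}.$$

For a unit vector $q$, let $K_q(s)$ be the set of unit vectors $\omega\in V$ with $\langle z(\omega,s),q\rangle\ge\eta$.

**Lemma 3.** *For every unit vector $q$ there is a nonnegative function $F_q$ on $[-T,T]$, with mean value at most $C/\Lambda$, which has the following property. For $|s|\le T$, the set $K_q(s)$ is either empty or a cap whose threshold $\tau\in(0,1]$ satisfies*

$$\sigma_m(\tau)\le\frac{CF_q(s)}{G(\eta)},\qquad\frac{(1-\theta^2\tau^2)^{k/2}}{(1+\theta\tau\sqrt m)^3}\le\frac{C\Delta F_q(s)}{G(\eta)}. \tag{6}$$

*Proof.* For $|s|\le T$ we have $(t^2-\eta^2)\sinh^2s\le\Delta\eta^2$, that is, $\theta^2\eta^2+t^2\sinh^2s\le\eta^2\cosh^2s$. The Cauchy–Schwarz inequality then gives

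$$\theta\eta\|\mathbf Pq\|+t\langle q,r\rangle\sinh s\le\eta\cosh s .$$

If $\mathbf Pq=0$, then $K_q(s)$ is empty because $t|\sinh s|<\eta\cosh s$, and we take $F_q=0$. Otherwise $K_q(s)$ is defined by $\langle\omega,\mathbf Pq/\|\mathbf Pq\|\rangle\ge\tau(s)$, where

$$\tau(s)=\frac{\eta\cosh s-t\langle q,r\rangle\sinh s}{\|\mathbf Pq\|}\ge\theta\eta .$$

Let $s_*$ minimize $\tau$ on $[-T,T]$. Since $\tau''=\tau$, and $\tau'(s_*)(s-s_*)\ge0$ on this interval,

$$\tau(s)=\tau(s_*)\cosh(s-s_*)+\tau'(s_*)\sinh(s-s_*)\ge\theta\eta\cosh(s-s_*).$$

Put $u=\sinh^2(s-s_*)/h^2$ and $F_q(s)=e^{-u/8}$. We have $\theta^4\ge\max\{1-h^2,1/4\}$ and $\eta^2h^2=(1-\eta^2)/k$. Hence $\theta\tau\ge\eta/2$ and

$$1-\tau^2\le1-\theta^2\tau^2\le(1-\eta^2)\Big(1+\frac{4-u}{4k}\Big)\le(1-\eta^2)\,e^{(4-u)/(4k)} .$$

If $K_q(s)$ is nonempty, then $\tau\le1$, which forces $u\le4k+4\le6k$. Thus $\frac{(k-2)(4-u)}{8k}\le2-\frac u8$, and (1) gives the first bound in (6). The left side of the second bound is at most

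$$\frac{C(1-\eta^2)^{k/2}e^{-u/8}}{(1+\eta\sqrt k)^3}=\frac{C(1-\eta^2)}{(1+\eta\sqrt k)^2}\cdot\frac{F_q(s)}{G(\eta)}\le C\min\{1,h^2\}\frac{F_q(s)}{G(\eta)},$$

as required.

It remains to bound the mean. By convexity, $u\ge(s-s_*)^2/H^2$ when $|s-s_*|\ge H$. So $\int F_q\le CH$, and the mean is at most $\min\{1,CH/T\}$. This is at most $C/\Lambda$ provided that $\Lambda\le2+2T/H$.

If $\varepsilon\ge1/2$, that inequality holds because $\Lambda\le\sqrt2$. Otherwise $\sinh2T\ge2\sinh T\ge\min\{1,h\}/\sqrt\varepsilon$. Then $\sinh(H+2T)\ge\sqrt{1+h^2}\,\sinh2T\ge h/\sqrt\varepsilon$, so $S\le H+2T$. ∎

The next lemma is in the spirit of the Coxeter–Few–Rogers covering bound [5], but allows caps of different sizes. Triangulating the polytope spanned by the centers, and integrating along lines parallel to one center, are devices also used in [10].

**Lemma 4.** *Let $m\ge2$. If finitely many caps with thresholds $\tau_i\in(0,1]$ cover the unit sphere of $\mathbb R^m$, then for every $\theta\in(0,1)$*

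$$\sum_i\frac{(1-\theta^2\tau_i^2)^{(m+1)/2}}{(1+\theta\tau_i\sqrt m)^3}\ge cm(1-\theta).$$

*Proof.* Let $b_i$ be the centers. The polytope $Q=\operatorname{conv}\{b_i/\tau_i\}$ has support function at least one on the sphere, so it contains the unit ball. Triangulate its boundary without adding vertices, and assign one index to each vertex. Every $v\in\mathbb R^m$ then has a unique expansion $v=\sum_i\mu_i(v)b_i$ whose coefficients are nonnegative and supported on one simplex.

For a unit vector $\omega$ we have $\sum_i\mu_i(\omega)\langle\omega,b_i\rangle=1$. We also have $\sum_i\mu_i(\omega)\tau_i\le1$, because $\omega\in Q$. Thus, for $\omega$ uniform on the sphere,

$$\sum_i\mathbb E\,\mu_i(\omega)\big(\langle\omega,b_i\rangle-\theta\tau_i\big)\ge1-\theta .$$

Fix $i$, drop the index and put $\rho=\theta\tau\in(0,1)$. It suffices to bound the corresponding term by

$$\frac{C(1-\rho^2)^{(m+1)/2}}{m(1+\rho\sqrt m)^3}. \tag{7}$$

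If $\mu(v)>0$, then $v$ lies in a cone of the triangulation with generator $b$, so $\mu(v+yb)=\mu(v)+y$ for all $y\ge-\mu(v)$. Hence, for each unit $e\perp b$, the function $y\mapsto\mu(e+yb)$ is either zero or of the form $(y-\zeta)_+$.

Write $\omega=\xi b+\sqrt{1-\xi^2}\,e$. The coordinate $\xi$ is independent of $e$ and has density $\kappa(1-\xi^2)^{(m-3)/2}$ with $\kappa\le\sqrt m$. Since $\mu$ is positively homogeneous, conditioning on $e$ reduces the task to showing that

$$I(\zeta)=\mathbb E\,\big(\xi-\zeta\sqrt{1-\xi^2}\big)_+(\xi-\rho)$$

is at most (7) for every real $\zeta$.

*Case $\rho^2<3/(m+2)$.* Replace $\xi-\rho$ by the larger $\xi$ and average over the sign of $\xi$. The positive part is 1-Lipschitz, so $I(\zeta)\le\mathbb E\xi^2=1/m$. This suffices, because here $(1-\rho^2)^{(m+1)/2}\ge e^{-3}$ and $\rho\sqrt m\le\sqrt3$.

*Case $\rho^2\ge3/(m+2)$.* With $a=\zeta/\sqrt{1+\zeta^2}$,

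$$I'(\zeta)=-\kappa\int_a^1(\xi-\rho)(1-\xi^2)^{(m-2)/2}\,d\xi .$$

Let $M_p(a)$ be the mean of $\xi^p$ on $[a,1]$ with weight $(1-\xi^2)^{(m-2)/2}$. As $a$ goes from $-1$ to $1$, $M_1(a)$ increases from $0$ to $1$. So $I$ is largest where $M_1(a)=\rho$.

For $a\ge0$ substitute $X=(\xi^2-a^2)/(1-a^2)$. Under the weight $\xi(1-\xi^2)^{(m-2)/2}$, the density of $X$ is proportional to $(1-X)^{(m-2)/2}$, and its mean is $2/(m+2)$. By Jensen's inequality,

$$M_1(a)^2\le\frac{M_3(a)}{M_1(a)}=a^2+\frac{2(1-a^2)}{m+2}.$$

In particular $M_1(0)<\rho$. At the maximum we therefore have

$$0<a<\rho,\qquad a^2\ge\rho^2-\frac2{m+2}\ge\frac{\rho^2}3,\qquad1-a^2\le\Big(1+\frac2m\Big)(1-\rho^2). \tag{8}$$

On $[a,1]$ we have $X=\xi^2-\zeta^2(1-\xi^2)$ and $1-\xi^2=(1-a^2)(1-X)$. Hence

$$\xi-\zeta\sqrt{1-\xi^2}\le\frac Xa,\qquad\xi-\rho\le\frac{(1-a^2)X}{2a},\qquad\frac{d\xi}{dX}\le\frac{1-a^2}{2a}.$$

It follows that

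$$I(\zeta)\le\frac{\kappa(1-a^2)^{(m+1)/2}}{4a^3}\int_0^1X^2(1-X)^{(m-3)/2}dX\le\frac{4(1-a^2)^{(m+1)/2}}{m(a\sqrt m)^3},$$

because the integral equals $16/((m-1)(m+1)(m+3))\le16/m^3$. Together with (8) and $\rho\sqrt m\ge1$, this gives (7). ∎

*Proof (of Theorem 3).* **Upper bounds.** Take the points of Lemma 2 and finite sets $U_j$ of unit vectors in $V$. Use the query $r$ and the queries $q(b,\pm s_j,g_j)$ for $b\in U_j$ and $j<J$. Since $t^{-2}=(1-\varepsilon)/\eta^2$, the right side of (4) equals $\eta$ for each of the latter.

Apply Lemma 1 to a competitor $x$. If $\mathbf Px=0$ or $|s|\ge L$, the query $r$ returns it. Otherwise $s_j\le|s|<s_{j+1}$ for some $j$, and $x$ is returned provided that $\langle\omega,b\rangle\ge\gamma_j$ for some $b\in U_j$.

For (a), let $U_j$ be the centers of a covering given by (2). Then $|U_j|\le CkG(\gamma_j)\log(2+k\eta^2)$. For (b), let $U_j$ consist of $\lceil1/\sigma_m(\gamma_j)\rceil\le CG(\gamma_j)$ independent uniform vectors. Then $x$ is missed with probability at most $1/e$. Summing over $j$ with Lemma 2 gives both upper bounds.

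**Lower bound in (a).** Let $e$ be a centered unit vector orthogonal to $W$. For every unit $\omega\in V$ and $s\ne0$, the vector

$$z(\omega,s)+\sqrt{1-t^2}\,\tanh(s)\,e \tag{9}$$

has unit length and partial correlation $t$, so it is a competitor.

Let $q_1,\dots,q_N$ be a safe rule and $n\ge N+k+2$. We can choose $e$ orthogonal to all the $q_i$ as well. Then, for $0<|s|\le T$, the $2N$ sets $K_{\pm q_i}(s)$ cover the unit sphere of $V$. For $k\ge3$, Lemma 4, the second bound in (6) and $1-\theta\ge\Delta/2$ give

$$\sum_i\big(F_{q_i}(s)+F_{-q_i}(s)\big)\ge ckG(\eta).$$

For $k=2$ the same inequality follows from the first bound in (6), since the measures of the sets add up to at least one. Averaging over $s$ yields $CN/\Lambda\ge ckG(\eta)$.

**Lower bound in (b), and thresholds at least $t$.** Suppose that randomized rules with $N$ queries and threshold $\eta'$ exist for every $n$. Fix $0<\eta<\min\{\eta',t\}$.

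The centered vectors orthogonal to $W$ form a space of dimension $n-k-1$. Some member $e$ of an orthonormal basis of this space has $\mathbb E\sum_i\langle e,q_i\rangle^2\le N/(n-k-1)$. For large $n$, Markov's inequality shows that $\max_i|\langle e,q_i\rangle|\le\eta'-\eta$ with probability at least $3/4$.

The rule returns each vector (9) with probability at least $1/2$. So for $s\neq0$, each $\omega$ belongs to some $K_{\pm q_i}(s)$ with probability at least $1/4$. Average over $\omega$ and $s\in[-T,T]$. For every realization of the rule, Lemma 3 bounds the average measure of the union of these sets by $CN/\Psi$. Hence $N\ge c\Psi$, with $\Psi$ evaluated at $\eta$.

Now let $\eta$ increase to $\min\{\eta',t\}$. If $\eta'<t$, continuity gives (b). If $\eta'\ge t$, then $\varepsilon\to0$ and $\Psi\to\infty$, so no finite $N$ is possible. This also covers safe rules, which are special randomized rules.

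**Part (c).** Take a safe rule and $e$ as in the proof of (a), and put $a_i=(\mathbf Pq_i+t\langle q_i,r\rangle r)/\eta$. The inner product of (9) with $q_i$ is $\eta\langle v,a_i\rangle$, where $v=\omega/\cosh s+\tanh(s)\,r$. Such vectors $v$ are dense in the unit sphere of $W$, so

$$\max_i|\langle v,a_i\rangle|\ge\|v\|\qquad\text{for all }v\in W. \tag{10}$$

Thus the $a_i$ span $W$, and $N\ge k$.

Suppose $N=k$. Let $p_1,\dots,p_k\in W$ be the dual basis, and put $\beta=\eta\sqrt{t^{-2}-1}$. Since $\|q_i\|=1$,

$$\eta^2\|a_i\|^2+\beta^2\langle a_i,r\rangle^2\le1 .$$

Choose independent random signs $\chi_i$ with means $\beta\langle a_i,r\rangle$, and let $v=\sum_i\chi_ip_i$. Then $\mathbb Ev=\beta r$, and $\|v\|\le1$ by (10). Using $\|a_i\|\|p_i\|\ge1$, we obtain

$$1\ge\mathbb E\|v\|^2=\beta^2+\sum_i\big(1-\beta^2\langle a_i,r\rangle^2\big)\|p_i\|^2\ge\beta^2+k\eta^2=\frac{\eta^2}{\eta_1^2}.$$

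So $\eta\le\eta_1$. The converse is Theorem 1. ∎

## C Proofs of the corollaries

*Proof (of Corollary 1).* (i) Here $G(\eta)\asymp1$ and $h^2\ge3/2$. So $H\asymp\log(1/(k\eta^2))$ and $S\asymp H+\log(1/\varepsilon)$, and Theorem 3(a) gives the order. In Theorem 2 take $\cosh w=1/(\eta\sqrt m)$ and $\ell=\lceil\log(1/\varepsilon)/\log(1/(k\eta^2))\rceil$. Then $\cosh^{-2}(\ell w)\le(m\eta^2)^\ell\le\varepsilon$, so $t\tanh(\ell w)\ge\eta$.

(ii) We need $\eta<t$ and $M\ge ckG(\eta)\ge cke^{k\eta^2/2-1}$, which gives the upper bound on $\eta$. For $\eta\le t/2$ we have $\Lambda\le2$, so $N_{\rm safe}\le Cke^{Ck\eta^2}$. This gives the lower bound when $M/k$ exceeds a large constant. For smaller $M$ use $\eta_1\ge\min\{t,k^{-1/2}\}/\sqrt2$.

(iii) For $\eta^2=(\log k)/k$ we have $\varepsilon\ge1/2$, so $\Psi\le C\sqrt{k\log k}$. Repeat the rule of Theorem 3(b) independently as many times as $k$ queries allow. ∎

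*Proof (of Corollary 2).* The vector $x$ is uniform on the unit sphere of a space of dimension $n-1$. The direction of $x-\mathbf Px$ is uniform in dimension $n-k$. By (1), a query with threshold $\eta$ contributes to the overhead the amount

$$\frac{\sigma_{n-1}(\eta)}{\sigma_{n-k}(t)}\asymp\frac{1+t\sqrt{n-k}}{1+\eta\sqrt{n-1}}\Big(\frac{1-\eta^2}{1-t^2}\Big)^{(n-2)/2}(1-t^2)^{(k-1)/2}. \tag{11}$$

(i) Take $\eta^2=t^2-(1-t^2)/n\ge t^2/2$. Then $1-\eta^2=(1+1/n)(1-t^2)$, so (11) is at most $C(1-t^2)^{(k-1)/2}$. Also

$$\frac{h^2}\varepsilon=\frac{(n+1)t^2}{k\eta^2}\le\frac{3n}k,\qquad\frac1H\le1+\frac1h\le\frac{1+t\sqrt k}{\sqrt{1-t^2}} .$$

Hence $\Psi\le C(1+kt^2)\log(2n/k)(1-t^2)^{-(k-1)/2}$, and Theorem 3(a) gives both claims.

(ii) The first claim is (11) with $\eta=\eta_1<t$. For the second, put $\eta=t-A/\sqrt n$, where $A$ is a sufficiently large constant depending on $k$ and $t$. By (11), for large $n$ a single query with threshold at most $\eta$ has overhead above $e^{\sqrt n}$. So all thresholds exceed $\eta$, and lowering them to $\eta$ keeps the rule safe. Either the rule has more than $n-k-2$ queries, or the lower bound of Theorem 3(a) applies. In the latter case $\varepsilon=O(n^{-1/2})$, so $\Psi=\Omega(\log n)$. ∎
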